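# Implicit Regularization in Blind Deconvolution Depends on the Subspace: Lebesgue Constants and a Worst-Case Exponent 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Unregularized gradient descent solves blind deconvolution from a nearly linear number of samples when the filter occupies $K$ consecutive taps. The guarantees for its regularized counterpart do not depend on where the taps are. This paper shows that implicit regularization does.

We consider noiseless samples, a Gaussian signal design, a filter subspace given by any equal-norm tight frame, and a fixed step size at most $1/4$. Let $\mu$ be the incoherence of the filter and $\Lambda$ the Lebesgue constant of the subspace. Up to logarithmic factors, spectrally initialized gradient descent converges linearly with incoherent iterates given $m\gtrsim\mu^2K\Lambda$ samples. It converges linearly in every such subspace given $m\gtrsim(\mu K)^{4/3}$ samples.

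On an explicit family of supports built from quartic residues, both conditions are tight up to logarithms when $\mu\le K^{1/2-c}$. In particular, for $\mu^2K^{1+\delta}\le m\le(\mu K)^{4/3}/\mathrm{polylog}\,m$, the iterates diverge to infinity with high probability. They do so even when started at the truth multiplied by a fixed number in $(1,2]$. On the same data, the algorithm succeeds if it is given a larger support.

## 1 Introduction

### 1.1 Blind deconvolution via gradient descent

We wish to recover unit vectors $h^\star\in\mathbb C^K$ and $x^\star\in\mathbb C^N$, with $N\le K$, from
$$y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j,\qquad 1\le j\le m.$$
The $a_j$ are independent standard complex Gaussian vectors. The $b_j$ are deterministic and form an equal-norm tight frame:
$$\frac1m\sum_jb_jb_j^{\mathsf H}=I_K,\qquad\|b_j\|^2=K.\tag{1}$$
The main example is a filter supported on a known set $S\subset\mathbb Z_m$ of size $K$, such as a multipath channel with known delays [ARR14]. In that case
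$$b_j=(e^{2\pi\mathrm ijs/m})_{s\in S}.\tag{2}$$

We study the algorithm of Ma, Wang, Chi and Chen [MWCC20, Algorithm 3] for the loss $f(h,x)=\frac1m\sum_j|b_j^{\mathsf H}hx^{\mathsf H}a_j-y_j|^2$. Our $b_j$ are $\sqrt m$ times theirs, and the iterates are the same.

> **Algorithm 1 (vanilla gradient descent).**
>
> *Spectral initialization.* Let $(\sigma_1,\check h,\check x)$ be the leading singular triple of $M=\frac1m\sum_jy_jb_ja_j^{\mathsf H}$. Set $(h^0,x^0)=\sqrt{\sigma_1}(\check h,\check x)$.
>
> *Gradient updates.* Using Wirtinger gradients, set
> $$h^{t+1}=h^t-\frac{\eta}{\|x^t\|^2}\nabla_hf(h^t,x^t),\qquad x^{t+1}=x^t-\frac{\eta}{\|h^t\|^2}\nabla_xf(h^t,x^t).$$

### 1.2 Does the position of the taps matter?

Let $A$ and $B$ have rows $a_j^{\mathsf H}$ and $b_j^{\mathsf H}$, and let $\mu=\|Bh^\star\|_\infty\in[1,\sqrt K]$. For $S=\{0,\dots,K-1\}$, it is proved in [MWCC20] that $m\gtrsim\mu^2K\log^9m$ samples suffice for linear convergence. The reason is that $\|Bh^t\|_\infty$ stays small, although nothing in the algorithm enforces this.

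That proof uses several estimates on the Dirichlet kernel [MWCC20, Lemmas 48–51]. By contrast, the convergence theorem for explicitly regularized gradient descent needs only (1), as remarked in [LLSW19]. This leads to our question: *can implicit regularization replace the explicit penalty in every subspace, and if not, which property of the subspace does it need?*

### 1.3 This paper

The answer to the first part is no. The relevant property is the Lebesgue constant
$$\Lambda=\max_l\frac1m\sum_j|b_l^{\mathsf H}b_j|\in[1,\sqrt K],$$
which is the $\ell_\infty\to\ell_\infty$ norm of the orthogonal projection onto the range of $B$. The table lists sample sizes for Algorithm 1 with a small constant step size.

| Filter subspace | Prior theory | This paper |
|---|---|---|
| consecutive taps | $\mu^2K\log^9m$ | $\mu^2K\log^8m$ |
| Lebesgue constant $\Lambda$ | n/a | $\mu^2K(\Lambda\log^3m+\log^8m)$ |
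| any frame obeying (1) | n/a | $(\mu K)^{4/3}\log^3m$ |
| quartic-residue supports | n/a | diverges for an explicit filter if $\mu^2K^{1+\delta}\le m\le(\mu K)^{4/3}/\mathrm{polylog}\,m$ |

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $z=(h,x)$. The *representatives* of $z$ are the pairs $(h/\bar\alpha,\alpha x)$ with $\alpha\ne0$. The least distance from a representative to $z^\star$ is $\mathrm{dist}(z,z^\star)$. The update map of Algorithm 1, denoted $\mathcal T$, commutes with these rescalings.

The constants $c,C$ and those in $O(\cdot),\lesssim,\asymp$ may depend on the fixed parameters $\eta,\delta,\lambda$ below. "With high probability" means with probability $1-O(m^{-10})$.

## 2 Main results

Fix $0<\eta\le1/4$ throughout.

**Theorem 1.** *Assume (1) and $m\ge C\mu^2K(\Lambda\log^3m+\log^8m)$ for a sufficiently large $C$. With high probability, the iterates of Algorithm 1 obey*
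$$\mathrm{dist}(z^t,z^\star)\le(1-\eta/2)^t\quad\text{and}\quad\|Bh^t\|_\infty\le6\mu\|h^t\|\qquad\text{for all }t\ge0.$$

Consecutive taps have $\Lambda\le4\log m$ [MWCC20, Lemma 48]. Hence a union of $r$ intervals has $\Lambda\le4r\log m$, and a rectangular support in two dimensions has $\Lambda=O(\log^2m)$. The next result makes no assumption on $\Lambda$.

**Theorem 2.** *Assume (1) and $m\ge C(\mu K)^{4/3}\log^3m$ for a sufficiently large $C$. With high probability, $\mathrm{dist}(z^t,z^\star)\le(1-\eta/2)^t$ for all $t\ge0$.*

For the converse, let $p\equiv1\pmod8$ be a sufficiently large prime and let $\Gamma$ be the set of nonzero fourth powers modulo $p$. Given positive integers $q$ and $R$, use the design (2) with
$$m=pqR,\qquad S=\{Rs:\ 0\le s<pq,\ s\bmod p\notin\Gamma\},\qquad N=K=q(3p+1)/4.\tag{3}$$

**Theorem 3.** *The design (3) has $\Lambda\asymp\sqrt p$, and there is an explicit filter $h^\star$ with $\mu\asymp\sqrt q$ for which the following holds. Fix $\delta>0$ and $\lambda\in(1,2]$, let $x^\star$ be any fixed unit vector, and let $K$ be sufficiently large. Then, with high probability:*

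*(i) If $\mu^2K^{1+\delta}\le m\le\mu^2K\Lambda$, the spectral initializer obeys*
$$\frac{\|Bh^0\|_\infty}{\|h^0\|}\gtrsim\mu\cdot\frac{\mu^2K\Lambda}{m}.$$

*(ii) If $\mu^2K^{1+\delta}\le m\le(\mu K)^{4/3}/\log^{C}m$ for a sufficiently large $C$, then $\|h^tx^{t\mathsf H}\|\to\infty$ exponentially fast in $t$. The same holds if the spectral initializer is replaced by $(\lambda h^\star,\lambda x^\star)$.*

We record three implications.

- **Tightness.** Suppose $\mu\le K^{1/2-c}$. Up to logarithms, the sample size of Theorem 1 is then necessary for incoherence on this family, and that of Theorem 2 is necessary for convergence. For $q=1$ we have $\mu=O(1)$, and the thresholds are $K^{3/2}$ and $K^{4/3}$. Between them the algorithm converges although its initial point is coherent.
- **The updates themselves create coherence.** The point $\lambda z^\star$ is incoherent, independent of the data, and wrong only in scale.
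- **More information can hurt.** The set $S$ lies in the subgroup $\{Rs:0\le s<pq\}$, which has at most $4K/3$ elements and $\Lambda=1$. In the range of (ii), Theorem 1 shows that Algorithm 1 succeeds on the same data when given this larger support.

Here is an informal explanation, which is not used in the proofs. With $u=Bh^\star$, one has
$$\mathbb E[MM^{\mathsf H}]=h^\star h^{\star\mathsf H}+\frac N{m^2}\sum_j|u_j|^2b_jb_j^{\mathsf H}.$$
So $Bh^0$ is biased by $N/m$ times the projection of the vector $(|u_j|^2u_j)_j$ onto the range of $B$. The projection can focus this bias into a spike of height $U\asymp\mu^3K\Lambda/m$. Such a spike creates curvature $U^2K/m$ in the variable $x$. For the design (3), this curvature exceeds a constant when $m\ll(\mu K)^{4/3}$.

## 3 Related work

The subspace model and its convex relaxation are due to Ahmed, Recht and Romberg [ARR14]. Regularized nonconvex methods are analyzed in [LLSW19, HH18]. The work closest to ours is [MWCC20]. Its analysis has been extended to demixing [DS18] and to noisy data [CFWY20], with $B$ either the low-frequency Fourier matrix or a Gaussian matrix. We know of no earlier guarantee for Algorithm 1 in general deterministic subspaces, and no earlier example in which the choice of subspace makes it fail. Krahmer and Stöger [KS19] constructed unfavorable tight frames for a different purpose, the conditioning of the convex program.

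The bias above is an instance of the bias of spectral methods under heteroskedastic noise [ZCW22, LWW26]. Its counterpart along the trajectory is a self-interaction akin to the Onsager term in message passing [BM11].

The proof of Theorem 1 borrows leave-one-out sequences from [MWCC20, ZB18], and replaces the Dirichlet-kernel estimates by Gaussian isoperimetry. The proof of Theorem 2 uses no leave-one-out trajectories.

## 4 A general recipe

Set
$$\ell=\log m,\qquad\varepsilon=\mu\ell\sqrt{K/m},\qquad L=K^2/m+\ell.$$
In all three theorems $\varepsilon$ is below any prescribed constant, and we assume this from now on.

### 4.1 Step 1: bounding multilinear terms

Define
$$\Phi(h,x,x')=\frac1m\sum_j(b_j^{\mathsf H}h)(x^{\mathsf H}a_j)(a_j^{\mathsf H}x')b_j,\qquad\Psi(x,h,h')=\frac1m\sum_j(a_j^{\mathsf H}x)(h^{\mathsf H}b_j)(b_j^{\mathsf H}h')a_j.$$
Then $Mx=\Phi(h^\star,x^\star,x)$, $M^{\mathsf H}h=\Psi(x^\star,h^\star,h)$, and
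$$\nabla_hf=\Phi(h,x,x)-Mx,\qquad\nabla_xf=\Psi(x,h,h)-M^{\mathsf H}h.$$
The *gain* of a filter or a signal is the seminorm
$$g(h)=m^{-1/2}\|\mathrm{diag}(Bh)A\|,\qquad g(x)=m^{-1/2}\|\mathrm{diag}(Ax)B\|.$$
For pairs, put $g(z)=g(h)+g(x)$ and $\nu(z)=\|z-z^\star\|+g(z-z^\star)$.

**Lemma 1.** *The norm of a value of $\Phi$ or $\Psi$ is at most the norm of any one argument times the gains of the other two. This remains true if $\Phi$, $\Psi$ and $g$ are restricted to the same subset of samples.*

*Proof.* See Appendix A.1.

### 4.2 Step 2: concentration

With $u=Bh^\star$ and $w=Ax^\star$, let
$$H=\frac1m\sum_j|w_j|^2b_jb_j^{\mathsf H},\qquad G=\frac1m\sum_j|u_j|^2a_ja_j^{\mathsf H},\qquad M'=\frac1m\sum_ju_jw_jb_ja_j^\top.$$
Put $s_0=h^{\star\mathsf H}Mx^\star-1\in\mathbb R$, and define the first-order noise
$$\zeta=(\zeta_h,\zeta_x)=(Mx^\star,M^{\mathsf H}h^\star)-(1+s_0)z^\star.$$
Note that $Mx^\star=Hh^\star$, $M^{\mathsf H}h^\star=Gx^\star$, $\zeta_h\perp h^\star$ and $\zeta_x\perp x^\star$.

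**Lemma 2.** *The following hold with high probability.*

*(a) We have $\|A\|\lesssim\sqrt m$, $\max_j\|a_j\|\lesssim\sqrt{K\ell}$ and $\|w\|_\infty\lesssim\sqrt\ell$. For all $h$ and $x$,*
$$g(h)\lesssim\sqrt{K/m}\,\|Bh\|_\infty+\sqrt\ell\,\|h\|,\qquad g(x)\le\|Ax\|_\infty,\qquad g(z)\lesssim\sqrt L\,\|z\|.$$

*(b) The matrices $H-I$, $G-I$, $M-h^\star x^{\star\mathsf H}$ and $M'-h^\star x^{\star\top}$ have norm $O(\varepsilon)$. In particular $g(z^\star)\le4$.*

*(c) We have $|s_0|\lesssim\mu\sqrt{\ell/m}$ and $\|\zeta\|+g(\zeta)\lesssim\varepsilon$.*

*Proof.* See Appendix A.2.

The next two lemmas hold on this event.

### 4.3 Step 3: linearizing the update

Define the real-linear map $\mathcal J$ and the remainder $\mathcal R$ by
$$\mathcal J\rho=(\rho_h+h^\star\rho_x^{\mathsf H}x^\star,\ \rho_x+x^\star\rho_h^{\mathsf H}h^\star),\qquad\mathcal T(z)=z^\star+(I-\eta\mathcal J)(z-z^\star)+\mathcal R(z).$$
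The map $\mathcal J$ acts as $1$ on $h^{\star\perp}\times x^{\star\perp}$, as $2$ on the pairs $(sh^\star,\bar sx^\star)$, and as $0$ on the pairs $(sh^\star,-\bar sx^\star)$. These spaces are orthogonal in the real inner product. Thus $\|I-\eta\mathcal J\|\le1$ and $\mathcal J\zeta=\zeta$. Also $\mathcal R(z^\star)=0$.

**Lemma 3.** *(a) If $\nu(z),\nu(z')\le\nu\le c$, then $\|\mathcal R(z)-\mathcal R(z')\|\lesssim(\varepsilon+\nu)\|z-z'\|$.*

*(b) If $\|v\|,\|\rho\|,\|r\|\le c$, then $z^\star+v+(I-\eta\mathcal J)\rho+r$ has a representative $z^\star+v+\rho'$ with*
$$\|\rho'\|\le\big(1-\eta+C\|v\|+C\|\rho\|\big)\|\rho\|+C\|r\|.$$

*(c) If some representative of $z$ has $\nu\le c$, then $\mathrm{dist}(\mathcal T(z),z^\star)\le(1-\eta/2)\,\mathrm{dist}(z,z^\star)$.*

*Proof.* See Appendix A.3.

### 4.4 Step 4: spectral initialization

**Lemma 4.** *We have $\sigma_2(M)\lesssim\varepsilon$. The spectral initializer has a representative $\tilde z=z^\star+\zeta+\rho$ with $\tilde h=M\tilde x/\|\tilde x\|^2$ and $\|\rho\|\le|s_0|+C\varepsilon^2$.*

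*Proof.* See Appendix A.4.

## 5 Analysis in terms of the Lebesgue constant

This section proves Theorem 1. Its hypothesis says that $\varepsilon\ell^3$ and $\Lambda\ell\varepsilon^2$ are sufficiently small.

### 5.1 Step 1: an auxiliary trajectory

We treat initialization and descent together, by starting power iterations at the truth. Let $k_0=2\lceil\ell\rceil$ and $k_1=k_0+1+\lceil2\ell/\eta\rceil$. Set $z_0=z^\star$ and $z_{k+1}=\mathcal T_k(z_k)$ for $k<k_1$, where
$$\mathcal T_k(h,x)=\begin{cases}(Mx,\ M^{\mathsf H}h),&k<k_0,\\(Mx/\|x\|^2,\ x),&k=k_0,\\\mathcal T(h,x),&k>k_0.\end{cases}$$
A division by zero is taken to return zero. By Lemmas 2 and 3, on $\{\nu\le2/\ell\}$ the map $\mathcal T_{k_0}$ is $O(1)$-Lipschitz and the others are $(1+C/\ell)$-Lipschitz. The product of these constants is $O(1)$.

Call $z$ *regular* if
$$\nu(z)\le1/\ell,\qquad\|Bh\|_\infty\le4\mu,\qquad\|A(x-x^\star)\|_\infty\le1.$$
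By Lemma 2(a), every point within distance $r_0=K^{-1/2}\ell^{-2}$ of a regular point obeys
$$\nu\le2/\ell,\qquad\|Bh\|_\infty\le5\mu,\qquad\|Ax\|_\infty\lesssim\sqrt\ell.\tag{4}$$

Write $z_k(A')$ for the trajectory with design $A'$ and the corresponding observations. Write $z_k^{(j)}$ for the trajectory in which $a_j$ is replaced by $0$.

**Lemma 5.** *On the event of Lemma 2, suppose $z_0,\dots,z_k$ are regular, where $k<k_1$. Then for all $i\le k+1$, all $j$, and all $A'$ with $\|A'-A\|_{\mathrm F}\le4\sqrt\ell$,*
$$\|z_i^{(j)}-z_i\|\lesssim\varepsilon^2/\sqrt K,\qquad\|z_i(A')-z_i\|\lesssim\ell\varepsilon/\sqrt K.$$

*Proof.* See Appendix B.

### 5.2 Step 2: incoherence by induction

Let $\eta_k=1$ for $k\le k_0$ and $\eta_k=\eta$ afterwards. Let $n_k(x)=1$ for $k<k_0$ and $n_k(x)=\|x\|^2$ afterwards. By (1),
$$h_{k+1}=(1-\eta_k)h_k+\eta_k\frac{x^{\star\mathsf H}x_k}{n_k(x_k)}h^\star+F_k,\qquad F_k=\frac1m\sum_j\phi_j(z_k)b_j,\tag{5}$$
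where
$$\phi_j(z)=\frac{\eta_k}{n_k(x)}\Big[u_j\big(x^{\star\mathsf H}a_ja_j^{\mathsf H}x-x^{\star\mathsf H}x\big)-\mathbf 1_{k>k_0}(b_j^{\mathsf H}h)\big(|a_j^{\mathsf H}x|^2-\|x\|^2\big)\Big].$$
For fixed $z$, the variable $\phi_j(z)$ has mean zero.

Let $\mathcal G$ be the event on which the conclusions of Lemma 2 and the following two conditions hold.

1. For all $j$ and $k\le k_1$, we have $|a_j^{\mathsf H}(x_k^{(j)}-x^\star)|\le4\sqrt\ell\,\|x_k^{(j)}-x^\star\|$.
2. For each $X$ that is the real or imaginary part of some $b_l^{\mathsf H}F_k$, the matrix $A$ is within Frobenius distance $4\sqrt\ell$ of a point of $\{X\le\operatorname{med}X\}$ and of a point of $\{X\ge\operatorname{med}X\}$.

The first condition holds with high probability by independence. For the second, Gaussian isoperimetry [Led01] says that $A$ is at distance at least $t$ from a set of measure $\ge1/2$ with probability at most $e^{-t^2}$. Hence $\mathbb P(\mathcal G^c)=O(m^{-10})$.

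We show by induction that every $z_k$ is regular on all of $\mathcal G$. This is clear for $z_0$. Assume it for $z_0,\dots,z_k$.

*The signal.* Since $\|\mathcal T_i(z^\star)-z^\star\|\lesssim\varepsilon$ for all $i$, the Lipschitz bounds give $\|z_{k+1}-z^\star\|\lesssim\ell\varepsilon$. Lemma 5 then gives
$$|a_j^{\mathsf H}(x_{k+1}-x^\star)|\le4\sqrt\ell\,\|x_{k+1}^{(j)}-x^\star\|+\|a_j\|\,\|x_{k+1}-x_{k+1}^{(j)}\|\lesssim\ell^{3/2}\varepsilon.$$

*The fluctuation of $F_k$.* The first identity in (5) expresses $F_k$ as a function of $(z_k,z_{k+1})$ that is $O(1)$-Lipschitz near $(z^\star,z^\star)$. By Lemma 5 and condition 2, each $X$ is within $O(\ell\varepsilon)$ of its median on $\mathcal G$. Therefore, on $\mathcal G$,
$$|b_l^{\mathsf H}F_k|\le C\ell\varepsilon+2\big|\mathbb E[b_l^{\mathsf H}F_k\mathbf 1_{\mathcal G}]\big|\le C\ell\varepsilon+2\Lambda\max_j\big|\mathbb E[\phi_j(z_k)\mathbf 1_{\mathcal G}]\big|.$$

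*The mean of $F_k$.* On $\mathcal G$, the bounds (4) and Lemma 5 give
$$|\phi_j(z_k)-\phi_j(z_k^{(j)})|\lesssim\mu\ell\sqrt K\,\|z_k-z_k^{(j)}\|\lesssim\mu\ell\varepsilon^2.$$
The event $\mathcal G_j=\{\|z_k^{(j)}-z^\star\|\le1/2\}$ contains $\mathcal G$. Since $z_k^{(j)}$ is independent of $a_j$, the variable $\phi_j(z_k^{(j)})\mathbf 1_{\mathcal G_j}$ has mean zero and second moment $O(K)$. By Cauchy–Schwarz,
$$\big|\mathbb E[\phi_j(z_k^{(j)})\mathbf 1_{\mathcal G}]\big|\lesssim\sqrt{K\,\mathbb P(\mathcal G^c)}\lesssim\varepsilon^2.$$

*The filter.* These bounds give $\|BF_k\|_\infty\le C\ell\varepsilon+C\mu\Lambda\ell\varepsilon^2\le\eta\mu$. By (5),
$$\|Bh_{k+1}\|_\infty\le4(1-\eta_k)\mu+2\eta_k\mu+\eta\mu\le4\mu.$$
Lemma 2(a) now yields $\nu(z_{k+1})\lesssim\ell^{3/2}\varepsilon$, so $z_{k+1}$ is regular.

### 5.3 Step 3: returning to the algorithm

We have $x_{k_0}=(M^{\mathsf H}M)^{k_0/2}x^\star$. This vector is within $\sigma_2(M)^{k_0}\le m^{-2}$ of its projection $x'$ onto $\check x$. So $(Mx'/\|x'\|^2,x')$ is a representative of $z^0$ within $O(m^{-2})$ of $z_{k_0+1}$.

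By the Lipschitz bounds, for $t\le\lceil2\ell/\eta\rceil$ a representative of $z^t$ stays within $O(m^{-2})\le r_0$ of $z_{k_0+1+t}$. It therefore obeys (4). Together with Lemma 3(c), this gives both conclusions for these $t$.

At the end of this period, $\mathrm{dist}(z^t,z^\star)\le1/m$. Whenever this holds, the closest representative has $\nu\lesssim\sqrt L/m$ and $\|Bh\|_\infty\le2\mu$. So Lemma 3(c) applies at every later step. ∎

## 6 Analysis for arbitrary subspaces

This section proves Theorem 2. Let $\Delta=C_0(\varepsilon^2+|s_0|)$ for a large constant $C_0$. We have
$$\sqrt L\,\varepsilon^2\le\frac{\mu^2K^2\ell^2}{m^{3/2}}+\frac{\mu^2K\ell^{5/2}}m,\qquad\sqrt L\,|s_0|\lesssim\varepsilon.$$
Since $\mu^2K\le(\mu K)^{4/3}$, the hypothesis makes $\varepsilon+\sqrt L\Delta$ as small as we like.

We claim that $z^t$ has a representative
$$z=z^\star+(1-\eta)^t\zeta+\rho^t,\qquad\|\rho^t\|\le\Delta(1-\eta/2)^t.$$
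For $t=0$ this is Lemma 4. Assume it at time $t$, and let $\bar z=z^\star+(1-\eta)^t\zeta$. By Lemma 2, $\nu(\bar z)\lesssim\varepsilon$ and $\nu(z)\lesssim\varepsilon+\sqrt L\Delta$. Applying Lemma 3(a) to $(\bar z,z^\star)$ and to $(z,\bar z)$ gives
$$\|\mathcal R(z)\|\lesssim\varepsilon^2(1-\eta)^t+(\varepsilon+\sqrt L\Delta)\|\rho^t\|.$$
Moreover,
$$\mathcal T(z)=z^\star+(1-\eta)^{t+1}\zeta+(I-\eta\mathcal J)\rho^t+\mathcal R(z).$$
Lemma 3(b) provides a representative with
$$\|\rho^{t+1}\|\le(1-3\eta/4)\|\rho^t\|+C\varepsilon^2(1-\eta)^t\le\Delta(1-\eta/2)^{t+1},$$
as long as $C_0\ge4C/\eta$. The claim follows, and $\mathrm{dist}(z^t,z^\star)\le(C\varepsilon+\Delta)(1-\eta/2)^t$. ∎

## 7 Analysis for quartic-residue supports

This section proves Theorem 3.

### 7.1 Step 1: the filter

Index the coordinates of a filter by $s$ as in (3). Let $\mathcal H$ be the space of filters whose coordinates depend only on $s\bmod p$. Identify $\mathcal H$ isometrically with $\mathbb C^{S'}$, where $S'=\mathbb Z_p\setminus\Gamma$ has size $K'=K/q$. Put $\beta_i=(e^{2\pi\mathrm iis/p})_{s\in S'}$ for $i\in\mathbb Z_p$, so that $\frac1p\sum_i\beta_i\beta_i^{\mathsf H}=I$.

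If $q\nmid j$, then $b_j\perp\mathcal H$. If $j\equiv qi\pmod{pq}$, then $b_j=\sqrt q\,\beta_i\in\mathcal H$. Let $A_i\in\mathbb C^{R\times K}$ consist of the rows of $A$ with $j\equiv qi\pmod{pq}$, and let $n=pR$. For $h,h'\in\mathcal H$,
$$\Phi(h,x,x')=\frac1n\sum_i(\beta_i^{\mathsf H}h)(A_ix)^{\mathsf H}(A_ix')\beta_i,\qquad\Psi(x,h,h')=\frac1n\sum_i(h^{\mathsf H}\beta_i)(\beta_i^{\mathsf H}h')A_i^{\mathsf H}A_ix.\tag{6}$$
We will choose $h^\star\in\mathcal H$, so every $h^t$ lies in $\mathcal H$. From now on, gains are computed from these $n$ samples only, which can only decrease them.

Let $\hat b=\beta_0/\sqrt{K'}$ and $\kappa_i=\hat b^{\mathsf H}\beta_i$. In this section and Appendix C we write $u_i=\beta_i^{\mathsf H}h^\star$.

**Lemma 6.** *The $\kappa_i$ are real, $|\kappa_i|\lesssim1$ for $i\ne0$, and $\Lambda\asymp\sqrt p$. There is a unit vector $h^\star\in\mathcal H$ for which $u$ is real, bounded and constant on the cosets of $\Gamma$, $u_0=0$, and*
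$$\gamma:=\frac1p\sum_i\kappa_iu_i^3\quad\text{obeys}\quad|\gamma|\asymp1.$$

*Proof.* See Appendix C.1.

In particular $\mu\asymp\sqrt q$ and $\hat b\perp h^\star$. Both parts of Theorem 3 have $\mu^2K^{1+\delta}\le m\lesssim\mu K^{3/2}$. With $\tau=\sqrt{K/n}$, this implies
$$\min\{L,R,p,\tau^{-2}\}\gtrsim K^\delta,\qquad L\asymp\frac{KK'}n\asymp\frac KR,\qquad\varepsilon\asymp\ell\tau,\qquad\frac1R\lesssim\tau^2,\qquad\frac1{\sqrt n}\lesssim\frac{\tau^2}{\sqrt L}.\tag{7}$$
Below, $\tilde O(\cdot)$ hides a power of $\ell$ whose exponent depends only on $\delta$, and $o(1)$ refers to $K\to\infty$. All estimates hold on a single event of high probability.

Let $\Phi_0,\Psi_0$ be the terms $i=0$ in (6). Let $\Phi^\circ,\Psi^\circ,g^\circ$ be formed without block $0$. Let $\Pi$ project filters onto $\hat b$, and signals onto the range of $A_0^{\mathsf H}$.

Standard Gaussian matrix bounds [Ver12] give three facts. The $n$ rows in (6) form a matrix of norm $O(\sqrt n)$. The eigenvalues of $A_0A_0^{\mathsf H}$ lie in $[K/2,2K]$. By independence, $\|A_i\Pi\|\lesssim\sqrt R$ for all $i\neq0$. Consequently
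$$g(x)\asymp\max_i\frac{\|A_ix\|}{\sqrt R},\qquad g^\circ(h)\lesssim\max_{i\ne0}|\beta_i^{\mathsf H}h|,\qquad g^\circ(v)\lesssim\|\Pi v\|+\sqrt L\,\|v-\Pi v\|,\tag{8}$$
where $v$ is a filter or a signal. Furthermore, $\Phi_0$ and $\Psi_0$ take values in the range of $\Pi$, and
$$\|\Phi_0(h,x,x)\|\asymp L\|\Pi h\|\|\Pi x\|^2,\qquad\|\Psi_0(x,h,h)\|\asymp L\|\Pi h\|^2\|\Pi x\|.\tag{9}$$

### 7.2 Step 2: formation of a spike

A *reference point* is a pair
$$\bar z=(\lambda_hh^\star+c_h\zeta_h,\ \lambda_xx^\star+c_x\zeta_x),\qquad\lambda_h,\lambda_x\in[\tfrac12,2],\quad c_h,c_x\in[-2,2].$$
It has bounded gain. Expand the gradient at $\bar z$. By Lemmas 1 and 2, terms with at least two arguments from $\zeta$ are $O(\varepsilon^2)$. So are $(H-I)\zeta_h$, $M\zeta_x$ and $M'\overline{\zeta_x}$, and $s_0=\tilde O(\tau^2)$ by (7). Hence, uniformly over reference points,
$$\nabla_hf(\bar z)=\lambda_x^2\big[\bar h-\lambda_x^{-1}h^\star-(\lambda_x^{-1}-\lambda_h)\zeta_h\big]+\tilde O(\tau^2),\tag{10}$$
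and symmetrically for $\nabla_xf$.

For constants $\lambda\in[1,2]$, $|c|\le2$ and $d$, say that $z$ has *profile* $(\lambda,c,d)$ if $z=\lambda z^\star+c\zeta+\rho$ with
$$\|\rho\|=\tilde O(\tau^2),\qquad g^\circ(\rho_h)+g(\rho_x)=\tilde O(\tau),\qquad\hat b^{\mathsf H}\rho_h=(d+o(1))\gamma\tau^2.$$

**Lemma 7.** *Let $z$ have profile $(\lambda,c,d)$, and put*
$$\lambda^+=(1-\eta)\lambda+\eta/\lambda,\qquad c^+=(1-\eta)c+\eta(1/\lambda-\lambda),\qquad d^+=(1-\eta)d-\eta c(2-\lambda^{-2}).$$
*Then $\mathcal T(z)=\lambda^+z^\star+c^+\zeta+\rho^+$, where*
$$\|\rho_h^+\|=\tilde O(\tau^2),\qquad\hat b^{\mathsf H}\rho_h^+=(d^++o(1))\gamma\tau^2,\qquad\rho_x^+=-\frac\eta{\|h\|^2}\Psi_0(x,\rho_h,\rho_h)+\tilde O(\tau^2).$$

*Proof.* See Appendix C.2.

**Lemma 8.** *The point $\tilde z$ of Lemma 4 has profile $(1,1,1)$, and $\hat b^{\mathsf H}\tilde h=(1+o(1))\gamma\tau^2$. If instead $z^0=\lambda z^\star$ with $\lambda\in(1,2]$, then $z^2$ has a profile with $c<0<d$.*

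*Proof.* See Appendix C.3.

Since $b_m=\sqrt K\,\hat b$, Lemma 8 gives
$$\|Bh^0\|_\infty/\|h^0\|\gtrsim\sqrt K\tau^2\asymp\mu^3K\Lambda/m.$$
This proves Theorem 3(i).

### 7.3 Step 3: escape to infinity

Put $W=\sqrt L\,\tau^2\asymp\mu^2K^2/m^{3/2}$, and note that $W^2\le L$. Under the hypothesis of (ii), $W$ dominates every power of $\ell$ hidden in $\tilde O$.

For $z=\bar z+\rho$ with $\bar z$ a reference point, define
$$P=\sqrt L\|\Pi\rho_h\|,\quad P'=\sqrt L\|\rho_h-\Pi\rho_h\|,\quad Q=\sqrt L\|\Pi\rho_x\|,\quad Q'=\sqrt L\|\rho_x-\Pi\rho_x\|.$$
Let $\bar P=P+P'$ and $\bar Q=Q+Q'$. For a small constant $c_0$, we show that the trajectory enters, and never leaves, the region
$$P\ge W,\qquad Q\ge W,\qquad P'\le c_0P,\qquad Q'\le c_0Q.\tag{11}$$

*The normalizations.* By (7) and (8), $\|\Pi\bar x\|\lesssim\sqrt{R/K}=o(1)$. If $Q'\le c_0Q$, then
$$\|x\|\ge\|x-\Pi x\|\ge\lambda_x-o(1)-c_0\|\Pi\rho_x\|\ge\lambda_x-o(1)-c_0\|x\|,$$
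so $\|x\|\ge\lambda_x/2$. Similarly $\|\Pi\bar h\|=o(1)$, and $P'\le c_0P$ implies $\|h\|\ge\lambda_h/2$.

*One step.* Suppose these two lower bounds on the norms hold and $\bar P,\bar Q\ge1$. Define $\bar h^+$ by subtracting from $\bar h$ the main term of (10), multiplied by $\eta/\|x\|^2$. Define $\bar x^+$ symmetrically.

Since $\eta\lambda_x^2/\|x\|^2\le1$, the coefficients of $\bar h^+$ are a convex combination of $(\lambda_h,c_h)$ and $(\lambda_x^{-1},\lambda_x^{-1}-\lambda_h)$. The same reasoning applies to $\bar x^+$, so $\bar z^+$ is a reference point. Put $\rho^+=\mathcal T(z)-\bar z^+$, and define $E_h,E_x$ by
$$-\frac{\|x\|^2}\eta\rho_h^+=\Phi_0(\rho_h,\rho_x,\rho_x)+E_h,\qquad-\frac{\|h\|^2}\eta\rho_x^+=\Psi_0(\rho_x,\rho_h,\rho_h)+E_x.\tag{12}$$
By (9), the two leading terms lie in the range of $\Pi$. Their norms, multiplied by $\sqrt L$, are of order $PQ^2$ and $P^2Q$.

The error $E_h$ has four parts:

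- the error in (10);
- the term $-\|x\|^2\rho_h/\eta$, where $\|x\|^2\lesssim1+\bar Q^2/L$;
- the terms of $\nabla_hf(\bar z+\rho)$ of degree one or two in $\rho$;
- the term $\Phi^\circ(\rho_h,\rho_x,\rho_x)$.

Use Lemma 1 with $g(\rho_x)\lesssim\bar Q$ for the third part, and with $g^\circ(\rho_x)\lesssim Q'+Q/\sqrt L$ for the fourth. Arguing symmetrically for $E_x$, we obtain
$$\begin{aligned}\sqrt L\|E_h\|&\le\tilde O(W)+C\big(\bar P\bar Q+\bar Q^2+\bar P\bar Q^2/L+\bar PQ'^2\big),\\\sqrt L\|E_x\|&\le\tilde O(W)+C\big(\bar P\bar Q+\bar P^2+\bar P^2\bar Q/L+\bar QP'^2\big).\end{aligned}\tag{13}$$
Lemma 1 also gives $\|\Psi^\circ(\rho_x,\rho_h,\rho_h)\|\le\|\rho_h\|g(\rho_h)g^\circ(\rho_x)$. So the last term $\bar QP'^2$ may be replaced by $\bar P^2(Q'+Q/\sqrt L)$.

*Entering the region.* By Lemma 8, each of the two trajectories contains a point $z$ whose profile has $d>0$ and $d^+>0$. For the spectral start, $d^+=1-2\eta$. At this point $g(x-\lambda x^\star)=o(1)$, so $\|A_0x\|\asymp\sqrt R$ and $\|\Pi x\|\asymp L^{-1/2}$. By Lemma 7 and (9), the next iterate has
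$$P\asymp W,\qquad Q\asymp W^2,\qquad P'+Q'=\tilde O(W).$$

This iterate satisfies both lower bounds on the norms, because $Q'\le c_0Q$ and $\|\rho_h\|=o(1)$. After multiplication by $\sqrt L$, the leading terms in (12) are of order $W^5$ and $W^4$. By (13), with the alternative last term, the errors are $\tilde O(W^4)$ and $\tilde O(W^3)$. Since $\|x\|^2\lesssim W^2$ and $\|h\|\lesssim1$, the following iterate satisfies (11).

*Staying in the region.* Under (11), the bounds (13) show that each error in (12) is at most $Cc_0^2+o(1)\le c_0/4$ times its leading term. The two ratio conditions in (11) therefore persist. Moreover,
$$P^+\gtrsim\frac{PQ^2}{1+Q^2/L}\gtrsim W^2P,\qquad\text{and likewise}\qquad Q^+\gtrsim W^2Q.$$
So (11) holds at all later times, and $P$ and $Q$ at least double at every step.

Reference points are bounded, so both norms along this trajectory grow exponentially. The product $h^tx^{t\mathsf H}$ does not depend on the representative. This proves Theorem 3(ii). ∎

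## 8 Discussion

In blind deconvolution, implicit regularization can require polynomially more samples than explicit regularization. A polylogarithmic Lebesgue constant rules this out. Our results leave several questions open.

- **The full phase diagram.** Our examples have $\mu\Lambda\asymp\sqrt K$. For other pairs $(\mu,\Lambda)$, we know only that the smaller of the two sample sizes in Theorems 1 and 2 suffices.
- **Typical filters.** The filter in Theorem 3 is adapted to its support. We make no claim of failure for a random filter.
- **Noise and step sizes.** We have not treated noisy samples or step sizes that vanish with $K$.

## A Proofs for the general recipe

### A.1 Proof of Lemma 1

The inner product of a value of $\Phi$ or $\Psi$ with a unit vector is bounded by a sum of the form
$$\frac1m\sum_j|b_j^{\mathsf H}h||b_j^{\mathsf H}h'||a_j^{\mathsf H}x||a_j^{\mathsf H}x'|,$$
in which the unit vector is one of the four vectors. Split the four vectors into two filter–signal pairs, so that the unit vector and the chosen argument are in different pairs. Apply Cauchy–Schwarz, and bound each factor by
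$$\Big(\frac1m\sum_j|b_j^{\mathsf H}h|^2|a_j^{\mathsf H}x|^2\Big)^{1/2}\le\min\{g(h)\|x\|,\ \|h\|g(x)\}.\qquad∎$$

### A.2 Proof of Lemma 2

**(a)** A $k\times N$ standard Gaussian matrix has norm $O(\sqrt k+\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ [Ver12]. This gives the first three bounds. By a union bound, it also gives $\|A_J\|^2\lesssim K+|J|\ell$ for all row subsets $J$ simultaneously.

Let $h\ne0$, $U=\|Bh\|_\infty$ and $k=\lceil m\|h\|^2/U^2\rceil\le2m\|h\|^2/U^2$. The weights $|b_j^{\mathsf H}h|^2/U^2$ lie in $[0,1]$ and sum to at most $k$. So they are dominated by a convex combination of indicators of sets of size $k$, and
$$g(h)^2\lesssim\frac{U^2}m(K+k\ell)\lesssim\frac KmU^2+\ell\|h\|^2.$$
As $U^2\le K\|h\|^2$, we get $g(h)\lesssim\sqrt L\|h\|$.

The gain $g(x)$ is the supremum, over unit $h$, of the left side of the last display in A.1. Hence $g(x)\lesssim\sqrt L\|x\|$. Finally, $g(x)\le\|Ax\|_\infty$ because $\|B\|=\sqrt m$.

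**(b)** We use [Tro12, Theorem 6.2]. If independent centered Hermitian $K\times K$ matrices obey $\mathbb EX_j^k\preceq\frac{k!}2r^{k-2}V_j$ for all $k\ge2$, then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le K\exp\Big(-\frac{t^2/2}{\|\sum_jV_j\|+rt}\Big).$$
For $X_j=\pm m^{-1}(|w_j|^2-1)b_jb_j^{\mathsf H}$, both $r$ and $\|\sum_jV_j\|$ can be taken $O(K/m)$. Thus $\|H-I\|\lesssim\varepsilon$.

For fixed weights $c_j\ge0$, [MWCC20, Lemma 57] states that
$$\mathbb P\Big(\Big\|\sum_jc_j(a_ja_j^{\mathsf H}-I)\Big\|\ge t\Big)\le2\exp\Big(CN-c\min\Big\{\frac t{\max_jc_j},\frac{t^2}{\sum_jc_j^2}\Big\}\Big).$$
For $c_j=|u_j|^2/m$, both denominators are at most $\mu^2/m$. Thus $\|G-I\|\lesssim\varepsilon$.

Next, $Mx^\star-h^\star=(H-I)h^\star$. Given $w$, the restriction of $M$ to $x^{\star\perp}$ is distributed as $\Sigma^{1/2}$ times a standard Gaussian matrix, where
$$\Sigma=m^{-2}\sum_j|y_j|^2b_jb_j^{\mathsf H}\preceq\mu^2H/m.$$
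Its norm is therefore $O(\varepsilon)$, which proves the bound on $M$. The matrix $M'$ is the matrix $M$ of the conjugated problem $(\overline{a_j},\overline{x^\star})$.

**(c)** We have
$$s_0=\frac1m\sum_j|u_j|^2(|w_j|^2-1),\qquad b_l^{\mathsf H}(H-I)h^\star=\frac1m\sum_j(b_l^{\mathsf H}b_j)u_j(|w_j|^2-1).$$
In the first sum, the largest coefficient and the sum of squared coefficients are at most $\mu^2/m$. In the second, the squared moduli of the coefficients sum to at most $\mu^2K/m$. Bernstein's inequality gives the bound on $s_0$ and $\|B(H-I)h^\star\|_\infty\lesssim\varepsilon$. Since $g(h)\le\|Bh\|_\infty\|A\|/\sqrt m$ and $\zeta_h=(H-I)h^\star-s_0h^\star$, we get $g(\zeta_h)\lesssim\varepsilon$.

Let $a_j^\perp$ be the component of $a_j$ orthogonal to $x^\star$. Then $\zeta_x=\frac1m\sum_j|u_j|^2w_ja_j^\perp$. Condition on $w$. The term $j=l$ contributes $O(\mu^2K\ell^{3/2}/m)=O(\varepsilon^2)$ to $a_l^{\mathsf H}\zeta_x$.

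The other terms sum to a Gaussian vector independent of $a_l^\perp$, with coordinate variance at most $2\mu^2/m$. Its norm is $O(\mu\sqrt{K\ell/m})$, so it contributes $O(\varepsilon)$. Hence $g(\zeta_x)\le\|A\zeta_x\|_\infty\lesssim\varepsilon$. The bound on $\|\zeta\|$ follows from (b). ∎

### A.3 Proof of Lemma 3

**(a)** Expand $\nabla f(z^\star+\rho)$ in $\rho$. The linear part is
$$(H\rho_h+M'\overline{\rho_x},\ G\rho_x+M'^\top\overline{\rho_h}),$$
which differs from $\mathcal J\rho$ by a map of norm $O(\varepsilon)$.

Every other term is a value of $\Phi$ or $\Psi$ with at least two arguments from $\rho$. To compare such a term at $z$ and $z'$, change one argument at a time. Apply Lemma 1 with the norm placed on the difference. At least one remaining argument has gain at most $\nu$, so the term is $O(\nu)$-Lipschitz.

Finally, the factors $\|x\|^{-2}-1$ and $\|h\|^{-2}-1$, and the gradient itself, are $O(\nu)$ in size and $O(1)$-Lipschitz. Their products are thus $O(\nu)$-Lipschitz.

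**(b)** Write $\rho=\rho_0+\rho_1$, where $\rho_0=(sh^\star,-\bar sx^\star)$ is the projection of $\rho$ onto $\ker\mathcal J$. Then $\|(I-\eta\mathcal J)\rho_1\|\le(1-\eta)\|\rho\|$. Rescaling with $\alpha=1+\bar s$ changes the given point by
$$-\rho_0+O\big(|s|(\|v\|+\|\rho\|+\|r\|)\big).$$
Since $|s|\le\|\rho\|$, the claim follows.

**(c)** Suppose a representative has $\nu(\cdot)=\nu\le c$. The closest representative $z'$ differs from it by a factor $\alpha=1+O(\nu)$, so $\nu(z')\lesssim\nu$. Apply (a) to $(z',z^\star)$. Then apply (b) with $v=0$, $\rho=z'-z^\star$ and $r=\mathcal R(z')$. ∎

### A.4 Proof of Lemma 4

By Lemma 2(b) and Weyl's inequality, $\sigma_1=1+O(\varepsilon)$ and $\sigma_2=O(\varepsilon)$. Put $P_\perp=I-x^\star x^{\star\mathsf H}$, so that $\|MP_\perp\|\lesssim\varepsilon$. From $\sigma_1\check x=M^{\mathsf H}\check h$ we get $\|P_\perp\check x\|\lesssim\varepsilon$.

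Take the representative with $\tilde x=\check x/(x^{\star\mathsf H}\check x)=x^\star+v$. Here $v\perp x^\star$ and $\|v\|\lesssim\varepsilon$. Then
$$\tilde h=\frac{M\tilde x}{\|\tilde x\|^2}=Mx^\star+O(\varepsilon^2)=(1+s_0)h^\star+\zeta_h+O(\varepsilon^2),$$
$$v=\sigma_1^{-2}P_\perp M^{\mathsf H}M\tilde x=P_\perp M^{\mathsf H}h^\star+O(\varepsilon^2)=\zeta_x+O(\varepsilon^2).\qquad∎$$

## B Proof of Lemma 5

We first bound the change in $\mathcal T_i$ at a point obeying (4). It suffices to treat $\Phi(h,x,x')$ and $\Psi(x,h,h')$, with arguments taken from that point or from $z^\star$.

*Deleting sample $j$.* This changes $\Phi$ by $O(\mu\ell\sqrt K/m)$ and $\Psi$ by $O(\mu^2\ell\sqrt K/m)$. Both are $O(\varepsilon^2/(\ell\sqrt K))$.

*Replacing $A$ by $A'=A+E$.* Here $\|Ex\|$ and $\|A'x\|_\infty$ are $O(\sqrt\ell)$, and likewise for $x'$. So the vector with entries $(b_j^{\mathsf H}h)(x^{\mathsf H}a_j)(a_j^{\mathsf H}x')$ changes by $O(\mu\ell)$ in norm. Hence $\Phi$ changes by $O(\mu\ell/\sqrt m)$.

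With $D=\mathrm{diag}(\overline{Bh})$ and $D'=\mathrm{diag}(Bh')$, the change in $\Psi$ is
$$m^{-1}\big(A^{\mathsf H}D'DEx+E^{\mathsf H}D'DA'x\big).$$
Its norm is at most
$$m^{-1/2}g(h')\|Bh\|_\infty\|Ex\|+m^{-1}\|E\|\,\|Bh'\|_\infty\|Bh\|\,\|A'x\|_\infty\lesssim\frac{\mu\ell}{\sqrt m}=\frac\varepsilon{\sqrt K}.$$

*Accumulating the changes.* Let $e$ be the bound on the change in either case, and let $z_i'$ be the perturbed trajectory. As long as $\|z_i'-z_i\|\le r_0$,
$$\|z'_{i+1}-z_{i+1}\|\le\mathrm{Lip}(\mathcal T_i)\|z_i'-z_i\|+e.$$
The Lipschitz constants have bounded product, so the distance is $O(\ell e)$. This is below $r_0$ because $\varepsilon\ell^3$ is small, which closes the induction. ∎

## C Proofs for quartic-residue supports

We use Gaussian hypercontractivity [Jan97]: a polynomial $X$ of degree $k$ in Gaussian variables obeys $\|X\|_{L^r}\le(r-1)^{k/2}\|X\|_{L^2}$ for $r\ge2$. For bounded $k$ it has two standard consequences.

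- By Markov's inequality, $|X|=\tilde O(\|X\|_{L^2})$ with probability $1-O(m^{-20})$.
- If $X\ge0$, then $\|X\|_{L^2}\lesssim\mathbb EX$. By the Paley–Zygmund inequality, $\mathbb P(X\ge\mathbb EX/2)\gtrsim1$.

### C.1 Proof of Lemma 6

Let $\psi$ be a character of order four modulo $p$. The sets $C_k=\{s:\psi(s)=\mathrm i^k\}$ are the cosets of $\Gamma$. Put $\pi_k=\sum_{s\in C_k}e^{2\pi\mathrm is/p}$.

The Gauss sum $\mathfrak g$ of $\psi$ has modulus $\sqrt p$, and that of $\psi^2$ equals $\sqrt p$ [IR90]. Since $p\equiv1\pmod8$, we have $\psi(-1)=1$, so the Gauss sum of $\bar\psi$ is $\bar{\mathfrak g}$. Expanding $\mathbf 1_{C_k}$ in characters gives
$$4\pi_k=-1+(-1)^k\sqrt p+2\operatorname{Re}(\mathrm i^{-k}\mathfrak g).$$

Choose $k\in\{0,1\}$ with $|\operatorname{Re}(\mathrm i^{-k}\mathfrak g)|\ge\sqrt{p/2}$. Then $4\pi_k=X+Y$ and $4\pi_{k+2}=X-Y$, where $|X|=\sqrt p\pm1$ and $\sqrt{2p}\le|Y|\le2\sqrt p$. For large $p$, it follows that
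$$|\pi_k|\asymp|\pi_{k+2}|\asymp\sqrt p,\qquad|\pi_k^2-\pi_{k+2}^2|\asymp p.$$
For $i\in C_r$ we have $\kappa_i=-\pi_r/\sqrt{K'}$, which is real and bounded. By translation invariance, $\Lambda=\frac{\sqrt{K'}}p\sum_i|\kappa_i|\asymp\sqrt p$.

Now define
$$u=Z^{-1}\big(\pi_{k+2}\mathbf 1_{C_k}-\pi_k\mathbf 1_{C_{k+2}}\big),\qquad h^\star=\frac1p\sum_iu_i\beta_i,$$
where $Z\asymp\sqrt p$ is chosen so that $\frac1p\sum_iu_i^2=1$. For $s\in\Gamma$,
$$\sum_iu_ie^{2\pi\mathrm iis/p}=Z^{-1}(\pi_{k+2}\pi_k-\pi_k\pi_{k+2})=0.$$
So Fourier inversion gives $\beta_i^{\mathsf H}h^\star=u_i$ and $\|h^\star\|=1$. Finally,
$$|\gamma|=\frac{p-1}{4p}\cdot\frac{|\pi_k\pi_{k+2}(\pi_k^2-\pi_{k+2}^2)|}{\sqrt{K'}Z^3}\asymp1.\qquad∎$$

### C.2 Proof of Lemma 7

We first compute the components along $\hat b$ of the terms built from $z^\star$ and $\zeta$. Let $\theta_i=\|A_ix^\star\|^2/R$. These variables are independent, with mean $1$, variance $1/R$ and fourth central moment $O(R^{-2})$. On $\mathcal H$ we have $H=\frac1p\sum_i\theta_i\beta_i\beta_i^{\mathsf H}$.

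**1. Terms without $\zeta_x$.** Since $u_0=0$,
$$\hat b^{\mathsf H}Hh^\star=\hat b^{\mathsf H}\zeta_h=\frac1p\sum_i\kappa_iu_i(\theta_i-1)=\tilde O(n^{-1/2})=o(\tau^2).\tag{14}$$
Next consider
$$\hat b^{\mathsf H}(H-I)^2h^\star=p^{-2}\sum_{i,k}\kappa_i(\beta_i^{\mathsf H}\beta_k)u_k(\theta_i-1)(\theta_k-1).$$
Its mean is $\frac{K'}{pR}\hat b^{\mathsf H}h^\star=0$. Its variance is $O(p^{-1}R^{-2})$, because $\sum_i\kappa_i^2=p$ and $\sum_k|\beta_i^{\mathsf H}\beta_k|^2=pK'$. Since
$$H\zeta_h=\zeta_h+(H-I)^2h^\star-s_0(H-I)h^\star,$$
the relations (7) give $\hat b^{\mathsf H}H\zeta_h=o(\tau^2)$.

**2. The bias terms.** Let $\xi_i=P_\perp A_i^{\mathsf H}A_ix^\star/\|A_ix^\star\|$. These are independent standard Gaussian vectors in $x^{\star\perp}$, independent of all the $A_ix^\star$. We have
$$\zeta_x=\frac1n\sum_iu_i^2\sqrt{R\theta_i}\,\xi_i,\qquad\hat b^{\mathsf H}\Phi(h^\star,x^\star,\zeta_x)=\chi^{\mathsf H}\zeta_x,\qquad\chi:=\frac1n\sum_i\kappa_iu_i\sqrt{R\theta_i}\,\xi_i.$$
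Given $\theta$, the inner product is a sum of $K-1$ independent products of Gaussian variables of variance $O(1/n)$. Its conditional mean is $\frac{K-1}{np}\sum_i\kappa_iu_i^3\theta_i$, and its fluctuation is $\tilde O(\sqrt K/n)$. Therefore
$$\hat b^{\mathsf H}\Phi(h^\star,x^\star,\zeta_x)=(1+o(1))\gamma\tau^2.\tag{15}$$
The number $\hat b^{\mathsf H}\Phi(h^\star,\zeta_x,x^\star)$ is its complex conjugate, so it obeys the same estimate.

**3. Terms of higher order in $\zeta$.** Separating the $i$th term of $\zeta_x$ gives $\xi_i^{\mathsf H}\zeta_x=\tilde O(\sqrt R\tau^2+\tau)=\tilde O(\sqrt R\tau^2)$. This number is the component of $A_i\zeta_x$ along $A_ix^\star$. Given all the $A_kx^\star$ and $\xi_k$, the orthogonal component is $\|\zeta_x\|$ times a standard Gaussian vector of dimension $R-1$. Hence, for all $i$,
$$R^{-1}(A_ix^\star)^{\mathsf H}A_i\zeta_x=\tilde O(\tau^2),\qquad R^{-1}\|A_i\zeta_x\|^2=\|\zeta_x\|^2+\tilde O(\tau^3).$$

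For any numbers $\omega_i$ we have $\|\frac1p\sum_i\omega_i\beta_i\beta_i^{\mathsf H}\|\le\max_i|\omega_i|$. By (6), the three vectors $\Phi(\zeta_h,x^\star,\zeta_x)$, $\Phi(\zeta_h,\zeta_x,x^\star)$ and $\Phi(\zeta_h,\zeta_x,\zeta_x)$ are thus $\tilde O(\tau^3)$. Also $\Phi(h^\star,\zeta_x,\zeta_x)=\|\zeta_x\|^2h^\star+\tilde O(\tau^3)$, and $\hat b\perp h^\star$.

Adding the three groups of terms, for $\bar z=\lambda z^\star+c\zeta$ we obtain
$$\hat b^{\mathsf H}\nabla_hf(\bar z)=\big((2\lambda^2-1)c+o(1)\big)\gamma\tau^2.$$

**4. Terms containing $\rho$.** In each such term of $\nabla_hf(\bar z+\rho)$, apply Lemma 1 with the norm on $\rho_h$ if it occurs, and on $\rho_x$ otherwise. All these terms are $\tilde O(\tau^2)$. Those with a second argument other than $h^\star,x^\star$ are $\tilde O(\tau^3)$. The rest sum to
$$\lambda^2H\rho_h+\lambda^2M'\overline{\rho_x}+(\lambda^2-1)M\rho_x.$$
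By Lemma 2(b), the component of this sum along $\hat b$ is $\lambda^2\hat b^{\mathsf H}\rho_h+\tilde O(\tau^3)$. Thus
$$\nabla_hf(z)=\nabla_hf(\bar z)+\tilde O(\tau^2),\qquad\hat b^{\mathsf H}\nabla_hf(z)=\big(\lambda^2d+(2\lambda^2-1)c+o(1)\big)\gamma\tau^2.$$

In $\nabla_xf(z)-\nabla_xf(\bar z)$, the same argument bounds by $\tilde O(\tau^2)$ every term that contains $\rho_h$ at most once. The other terms sum to $\Psi(x,\rho_h,\rho_h)$, and
$$\|\Psi^\circ(x,\rho_h,\rho_h)\|\le g(x)g^\circ(\rho_h)\|\rho_h\|=\tilde O(\tau^3).$$

Finally, $\|h\|^2$ and $\|x\|^2$ equal $\lambda^2+\tilde O(\tau^2)$. Substituting these estimates into the update, and using (10) and (14), proves the lemma. ∎

### C.3 Proof of Lemma 8

The main task is to show that no spike forms outside block $0$. This follows from symmetry.

A *word* is a filter or signal obtained from $h^\star,x^\star$ by a bounded number of the following operations: applying $\Phi^\circ$ or $\Psi^\circ$, and taking deterministic linear combinations. Since $u_0=0$, multiplying a word by $M$ or $M^{\mathsf H}$ gives a word.

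**Claim.** *If a word $v$ has $\|v\|=\tilde O(\tau)$ with high probability, then $g^\circ(v)=\tilde O(\tau)$ if $v$ is a filter, and $g(v)=\tilde O(\tau)$ if $v$ is a signal.*

To prove this, let $X_i=|\beta_i^{\mathsf H}v|^2$ in the first case and $X_i=\|A_iv\|^2/R$ in the second. These are nonnegative Gaussian polynomials of bounded degree. Their average $\bar X$ over $i\ne0$ is $O(\|v\|^2)=\tilde O(\tau^2)$ with high probability. The Paley–Zygmund bound then forces $\mathbb E\bar X=\tilde O(\tau^2)$.

For $r\in\Gamma$, the permutation $s\mapsto rs$ of $S'$ induces a unitary map that fixes $h^\star$ and sends $\beta_i$ to $\beta_{ri}$. Relabeling the i.i.d. blocks accordingly shows that $X_i$ and $X_{ri}$ have the same distribution. There are four orbits of equal size, so $\mathbb EX_i\le4\mathbb E\bar X$ for $i\ne0$. Hypercontractivity and a union bound give $\max_{i\ne0}X_i=\tilde O(\tau^2)$.

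A word is independent of $A_0$, so a signal word also has $\|A_0v\|\le2\sqrt R\|v\|$. The claim now follows from (8).

**The spectral start.** Lemma 4 gives $\|\rho\|=\tilde O(\tau^2)$. Since $\|\hat b^{\mathsf H}M\|\lesssim\varepsilon$, the estimates (14) and (15) give
$$\hat b^{\mathsf H}\tilde h=\hat b^{\mathsf H}M(x^\star+\zeta_x+\rho_x)/\|\tilde x\|^2=(1+o(1))\gamma\tau^2.$$
By (14), the same estimate holds for $\hat b^{\mathsf H}\rho_h$.

By (7), there is a constant $k=k(\delta)$ with $\sqrt L\varepsilon^{2k}\le\tau$. The word $v=(M^{\mathsf H}M)^kx^\star-x^\star$ has norm $O(\varepsilon)$. The vector $x^\star+v$ is within $\sigma_2(M)^{2k}$ of a multiple of $\tilde x$, so
$$\tilde x=(1+O(\varepsilon))(x^\star+v)+O(\varepsilon^{2k}).$$
The claim and Lemma 2(a) give $g(\tilde x-x^\star)=\tilde O(\tau)$. The same argument with $(MM^{\mathsf H})^kh^\star$ gives $g^\circ(\tilde h-h^\star)=\tilde O(\tau)$. As $g(\zeta)\lesssim\varepsilon$, the profile of $\tilde z$ is $(1,1,1)$.

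**The rescaled truth.** Let $(\lambda_t,c_t,d_t)$ follow the recursion of Lemma 7 from $(\lambda,0,0)$. Then $\lambda_t\in(1,2]$, $c_1,c_2<0$, $d_1=0$ and $d_2>0$. Direct computation gives
$$z^1=\lambda z^\star+c_1(Mx^\star,M^{\mathsf H}h^\star)=\lambda_1z^\star+c_1\zeta+c_1s_0z^\star.$$
So $z^1$ is a pair of words with profile $(\lambda_1,c_1,0)$ and $\Pi\rho_h=0$. Lemma 7 then gives the conditions for $z^2$ to have profile $(\lambda_2,c_2,d_2)$, except for the bound on the gains.

For that bound, write
$$\nabla f(z^1)=(\lambda_1^3-\lambda_1)z^\star+v+\big(\Phi_0(h^1,x^1,x^1),\ \Psi_0(x^1,h^1,h^1)\big),$$
where $v$ is a pair of words. By (14), $\|\Pi h^1\|=\tilde O(n^{-1/2})$, and by (8), $\|\Pi x^1\|\lesssim L^{-1/2}$.

By (9), the $\Phi_0$ term has norm $\tilde O(n^{-1/2})$, and by (8) its gain $g^\circ$ obeys the same bound. The $\Psi_0$ term has norm $\tilde O(\sqrt L/n)$, and hence gain $\tilde O(L/n)=\tilde O(\tau^4)$. It follows from (10) that $\|v\|=\tilde O(\tau)$, so the claim applies to $v$.

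Since both normalizing factors $\|h^1\|^2$ and $\|x^1\|^2$ equal $\lambda_1^2+\tilde O(\tau^2)$, we conclude that
$$g^\circ(h^2-\lambda_2h^\star)+g(x^2-\lambda_2x^\star)=\tilde O(\tau).$$
Together with $g(\zeta)\lesssim\varepsilon$, this completes the proof. ∎
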